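# Hölderian Growth Modulo Hidden Directions: Near-Optimal First-Order Methods, with Application to Wasserstein Distributionally Robust Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast rates for first-order methods are usually derived from a Hölderian growth condition, and one direction of slow growth is enough to ruin them. The Wasserstein distributionally robust support vector machine (DRSVM) can have such a direction, and where it points depends on the unknown solution. We determine what hidden directions of this kind cost.

Consider a convex problem with subgradients bounded by $L$ and a minimizer in a known ball. Let $r_m$ be the infimum of all $r$ such that its $\delta$-optimal set lies within distance $r$ of some $m$-dimensional affine subspace. We give an algorithm that knows neither these widths nor the subspaces and finds a $\delta$-optimal point with $\widetilde O(\min_m (m+1)(1+L^2r_m^2/\delta^2))$ oracle calls. For every prescribed sequence of width bounds that are at least $18\delta/L$, this is optimal in high dimension up to logarithmic factors, even among randomized algorithms.

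The same scheme yields incremental algorithms. For the DRSVM with Euclidean transport cost, $n$ samples, radius $\epsilon$ and a multiplier $\nu>0$ on the cone constraint, it uses $\widetilde O(n+L\sqrt{n/(\epsilon\nu\delta)})$ single-sample operations in expectation.

## 1 Introduction

Wasserstein distributionally robust optimization trains a model against all distributions close to the empirical one. For linear classifiers it leads to convex programs, so the main algorithmic question is how fast first-order methods can solve them. With the hinge loss and an $\ell_p$ transport cost, the program is [1, 2]

$$
\min_{w,\lambda}\ f(w,\lambda)=\epsilon\lambda+\frac1n\sum_{i=1}^n h_i(w,\lambda)+\frac c2\|w\|_2^2\quad\text{s.t.}\quad\|w\|_q\le\lambda, \tag{1}
$$

where $h_i(w,\lambda)=\max\{1-w^Tz_i,\ 1+w^Tz_i-\lambda\kappa,\ 0\}$. Here the $z_i$ are the signed feature vectors, $\epsilon>0$ is the Wasserstein radius, $\kappa>0$ is the cost of flipping a label, $c\ge0$, and $1/p+1/q=1$.

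Li, Chen and So [3] solved (1) by incremental methods and derived their rates from sharpness or quadratic growth. For $q=2$ they verified these conditions when some solution lies in the interior of the cone. Otherwise their guarantee is $O(1/\delta^2)$ epochs for accuracy $\delta$. Later work developed variance-reduced and oracle-based methods for Wasserstein models [4, 5, 6], as well as error bounds for support vector machines and conic programs [7, 8].

Arguments from growth conditions, including the general theory of restarts [9, 10], share a weakness: the growth constant is set by the worst direction. In (1) the objective can be almost constant along one ray of the cone, however fast it grows elsewhere.

Remedies exist in special cases. For quadratics, conjugate gradients is insensitive to a few outlying eigenvalues [11]. If the bad directions are known coordinates, one can search over them separately [12, 13]. Other methods exploit an orthogonal splitting into smooth strongly convex pieces [14], or work locally near an active manifold under quadratic growth [15]. To our knowledge, the cost of a few *unknown* bad directions of a general convex function has not been determined.

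We study this question through the following notions. Let $F$ be a closed convex function on $\mathbb R^d$, with any constraint included as an indicator. Let $x^*$ be a minimizer, $F^*=F(x^*)$, and $S_\delta=\{x:F(x)\le F^*+\delta\}$. Unmarked norms are Euclidean.

**Definition 1.** The *$m$-th width* $r_m(\delta)$ is the infimum of $\sup_{x\in S_\delta}\operatorname{dist}(x,A)$ over affine subspaces $A$ of dimension at most $m$. We say that $F$ has *Hölderian growth modulo $m$ directions* on a set if, for some such $A$, some $\sigma>0$ and some $\theta\in(0,1]$,

$$\operatorname{dist}(x,A)\le\sigma^{-1}(F(x)-F^*)^\theta$$

on that set. For $\theta=1$ we say that $F$ is *sharp modulo $m$ directions*.

These are the Kolmogorov widths of $S_\delta$. Nothing is assumed about growth inside $A$, and the algorithm is not told what $A$ is.

Our main result (Theorems 4.1 and 5.1) concerns problems with subgradients bounded by $L$. It shows that their complexity is governed by

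$$
\mathcal N=\min_{m\ge0}\ (m+1)\Big(1+\frac{L^2r_m(\delta)^2}{\delta^2}\Big). \tag{2}
$$

One algorithm attains (2) on every instance, up to logarithmic factors. A matching lower bound holds in high dimension for every sequence of width bounds that are at least $18\delta/L$.

The two ends of (2) are classical. The term $m=d$ is the cutting-plane bound [16]. The term $m=0$ is the restart bound [9] for problems with a unique minimizer. The intermediate terms say that $m$ arbitrarily bad directions cost a factor of about $m$. The product arises because the directions are hidden: for a known subspace the two costs add (Proposition 5.2).

We also obtain versions for finite sums and for smooth functions. Table 1 lists the consequences for (1). The second row is exactly the case with $c=0$ for which [3] established no growth condition.

**Table 1: Expected number of single-sample operations for (1), up to logarithmic factors**

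| $q$ | Condition | $m$ | This paper | Epochs in [3] |
|---|---|---|---|---|
| $1,2,\infty$ | $c>0$ | $1$ | $n+L\sqrt{n/(c\delta)}$ | $O(1/\delta)$ under quadratic growth |
| $2$ | $c=0,\ \nu>0$ | $1$ | $n+L\sqrt{n/(\epsilon\nu\delta)}$ | $O(1/\delta^2)$ |
| $1,\infty$ | $c=0,\ \nu>0$ | $k_\gamma+1$ | $(k_\gamma+1)\big(n+\sqrt nL/(\nu\gamma)\big)$ | $O(L^2\sigma^{-2}\log(1/\delta))$ |

Here $\nu$ is a multiplier of the cone constraint, $k_\gamma$ counts the coordinates with dual slack below $\gamma$ (Proposition 4.4), and $\sigma$ is the ordinary sharpness constant.

## 2 Cutting-Plane Search over a Learned Subspace

We first solve an abstract feasibility problem. Fix $0<D_0\le R$ and $\chi\ge1$. A *cut oracle*, queried at $x\in\mathbb R^d$, either accepts or returns a cut $(g,D)$ with $\|g\|\le1$ and $D\ge D_0$. A *target* is a point $z$ with $\|z\|\le R$ such that

$$\langle g,x-z\rangle\ge D \tag{3}$$

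for every cut the oracle can return. For $m\ge1$, the oracle is *$(m,\chi)$-thin* if some linear subspace $V$ of dimension at most $m$ satisfies $\operatorname{dist}(x,V)\le\chi D$ for every cut. Thus cuts are deep at points far from $V$.

The algorithm keeps orthonormal vectors $b_1,\dots,b_k$, initially none. Let $W$ be their span, and let $P$ and $P^\perp$ be the projections onto $W$ and $W^\perp$. The algorithm halts as soon as the oracle accepts.

**Slice routine.** The input is a point $y\in W$. Set $t=1/(8\chi)$.

1. Query $y$ and set $\varphi(z)=\langle g,z-y\rangle+D/2$.
2. Let $a=\nabla\varphi$ and $\rho=\varphi(y)/\|P^\perp a\|\in(0,\infty]$. If $\rho>2R$, return the *normal* $Pa$.
3. Let $e=P^\perp a/\|P^\perp a\|$ and query $x=y-\rho e$. If $\rho\ge2\chi D$, return the *new direction* $e$.
4. Replace $\varphi$ by $\varphi/\|P^\perp a\|+t(\langle g,\cdot-x\rangle+D/2)$ and go to step 2.

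The routine aggregates cuts as in level methods [17]. Deep cuts make $\rho$ grow geometrically, until no target can lie in the slice $y+W^\perp$. A shallow cut instead exhibits a point that is far from $W$ and close to $V$.

**Search.** For $J=1,2,4,\dots$, reset $W=\{0\}$ and run the center-of-gravity method on $[-2R,2R]^J$. Answer its query $\xi$ by calling the slice routine at $y=\sum_{j\le k}\xi_jb_j$.

- If a new direction is returned and $k<J$, append it to the basis and process the same $\xi$ again. If $k=J$, move to the next $J$.
- If a normal $Pa$ is returned, pass $(\langle a,b_1\rangle,\dots,\langle a,b_k\rangle,0,\dots,0)$ to the method as the normal of a cut through $\xi$.

Report "no target" if a returned normal is zero, or after $\lceil3J\log(4R\sqrt J/D_0)\rceil$ cuts for the current $J$.

**Proposition 2.1.** *A report of "no target" is always correct. If the oracle is $(m,\chi)$-thin, the search ends after $O(m\chi^2\log^3(2mR/D_0))$ queries.*

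Vaidya's method [18] can replace the center-of-gravity method. It needs the same order of cuts and only polynomial work in $J$ per cut.

## 3 Fast Algorithms for Generating Cuts

Suppose that $\|x^*\|\le R$. We keep a lower bound $\underline F\le F^*$ and a point of value at most $\overline F$. While $\overline F-\underline F>\delta$, we set

$$\eta=(\overline F-\underline F)/3,\qquad \tau=\underline F+\eta,$$

and run the search with a *level oracle*. This is a cut oracle with two properties: it accepts only after finding a point of value at most $\tau+\eta$, and its cuts satisfy (3) whenever $F(z)\le\tau$.

After an acceptance we set $\overline F=\tau+\eta$. A report of "no target" implies $F^*>\tau$, and we set $\underline F=\tau$. Either way the bracket shrinks by the factor $2/3$.

Thinness will follow from the condition

$$\operatorname{dist}(x,A)\le r\max\{1,(F(x)-F^*)/\delta\}^{\theta}\quad\text{for all }x\in\operatorname{dom}F, \tag{4}$$

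where $A$ is an affine subspace, $r>0$ and $\theta\in[\frac12,1]$.

If $S_\delta$ lies within distance $r$ of an affine subspace $A_0$, then (4) holds with $\theta=1$ and $A=\operatorname{aff}(A_0\cup\{x^*\})$. To see this, shrink $x$ towards $x^*$ by the factor $\min\{1,\delta/(F(x)-F^*)\}$. The new point lies in $S_\delta$, and its distance to $A$ is scaled by the same factor.

**Subgradient cuts.** Let $F$ be the sum of a convex function $f$ and the indicator of a closed convex set $\Omega$. Given $x$, compute $x^+=\operatorname{proj}_\Omega(x)$, and accept if $f(x^+)\le\tau+\eta$. Otherwise take $g_0\in\partial f(x^+)$ with $\|g_0\|\le L$ and return

$$
g=\frac13\Big(\frac{g_0}L+2\frac{x-x^+}{\|x-x^+\|}\Big),\qquad D=\frac13\Big(\frac{f(x^+)-\tau}L+\|x-x^+\|\Big). \tag{5}
$$

Here and below, the normalization of the zero vector is zero.

**Proximal cuts.** Call $x^+$ an *$(\alpha,\zeta)$-proximal point* of $x$ if

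$$F(z)\ge F(x^+)+\alpha^{-1}\langle x-x^+,z-x^+\rangle-\zeta\quad\text{for all }z.$$

For $h=\eta,2\eta,4\eta,\dots$, set $D_h=r(h/\delta)^\theta$ and $\alpha=D_h^2/h$. Compute an $(\alpha,h/2)$-proximal point and test whether

$$F(x^+)+\|x^+-x\|^2/(2\alpha)\le\tau+h. \tag{6}$$

If (6) fails, record the cut $((x-x^+)/\|x-x^+\|,\ D_h)$, and return it if $D_h\ge\|x\|$. If (6) holds, accept when $h=\eta$, and otherwise return the last recorded cut.

**Proposition 3.1.** *Both procedures are level oracles. Subgradient cuts have $D\ge\delta/(9L)$, and proximal cuts have $D\ge r/3$. Under (4), the proximal oracle is $(\dim A+1,\ 10)$-thin. Under (4) with $\theta=1$, the subgradient oracle is $(\dim A+1,\ 3+9Lr/\delta)$-thin.*

**Incremental computation of proximal points.** Let $F=\frac1n\sum_ih_i+\psi$, where each $h_i$ is convex and $L$-Lipschitz on $\mathbb R^d$, and $\psi$ is closed, proper and convex. A *single-sample operation* evaluates one $h_i$, the function $\psi$, or the proximal map of one of these.

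For (1) we take $\psi=\epsilon\lambda+\frac c2\|w\|^2+\mathbb I_{\{\|w\|_q\le\lambda\}}$. Its proximal map is a rescaled epigraphical projection, as in [3]. The proximal map of $h_i$ involves three affine pieces and no constraint.

**Proposition 3.2.** *An $(\alpha,\zeta)$-proximal point can be computed with certainty using an expected $O\big((n+\sqrt{nL^2\alpha/\zeta})\log(2+L^2\alpha/\zeta)\big)$ single-sample operations.*

## 4 Convergence Rate Analysis

We now combine the two preceding sections. All proofs are in the Appendix.

**Theorem 4.1.** *Let $\Omega\ni0$ be closed and convex. Let $f$ be convex with a minimizer over $\Omega$ of norm at most $R$. Suppose an oracle returns, at any point of $\Omega$, the value of $f$ and a subgradient of norm at most $L$. There is a deterministic algorithm that, given only $L$, $R$ and $\delta$, finds a $\delta$-optimal point with*

$$O\big(\mathcal N\log^6(2+\mathcal N+LR/\delta)\big)$$

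*oracle calls and projections onto $\Omega$, where $\mathcal N$ is defined in (2).*

In particular, Hölderian growth modulo $m$ directions on $S_\delta$ gives the bound $\widetilde O((m+1)(1+L^2\sigma^{-2}\delta^{2\theta-2}))$. Throughout, $\widetilde O$ hides polylogarithmic factors in the parameters of the statement.

**Example 4.2.** Suppose $\partial F(x^*)$ contains the ball of radius $\sigma$ about the origin in a subspace $E$ of codimension $m$. The subgradient inequality gives

$$F(x)-F^*\ge\sigma\operatorname{dist}(x,\ x^*+E^\perp).$$

Hence $\widetilde O((m+1)(1+L^2/\sigma^2))$ calls suffice, which is polylogarithmic in $1/\delta$. This holds globally, with no active manifold and no growth along $E^\perp$.

**Theorem 4.3.** *Let $F$ have a minimizer of norm at most $R$. Suppose we are given $R$, $\Delta$ and a point $x^0$ with $F(x^0)-F^*\le\Delta$.*

1. *If (4) holds with known $r,\theta$ and $\dim A\le m$, then $\widetilde O(m+1)$ inexact proximal points and values of $F$ suffice to find a $\delta$-optimal point.*
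2. *If $F$ is a finite sum as in Proposition 3.2, one algorithm finds a $\delta$-optimal point with an expected $\widetilde O\big((m+1)(n+\sqrt n\,Lr_m(\delta)/\delta)\big)$ single-sample operations, for all $m$ simultaneously. It does not need the widths.*
3. *If $F$ is $\beta$-smooth on $\mathbb R^d$ and $F(x)-F^*\ge\mu\operatorname{dist}(x,A)^2$ for all $x$, with $\beta,\mu$ known and $\dim A\le m$, then $\widetilde O((m+1)\sqrt{1+\beta/\mu})$ values and gradients suffice.*

For $m=0$, part 2 is the known optimal rate for nonsmooth finite sums [19].

We turn to (1). Put $L=\max_i(\|z_i\|^2+\kappa^2)^{1/2}$, and let $f^*$ be the optimal value. Call $\nu\ge0$ a *multiplier* if $f+\nu(\|w\|_q-\lambda)\ge f^*$ everywhere. One exists by Slater's condition.

**Proposition 4.4.** *For each multiplier $\nu$ there is a vector $s$ with $\|s\|_p\le1$ such that*

$$f(w,\lambda)-f^*\ge\nu(\lambda-s^Tw)\quad\text{for all }(w,\lambda). \tag{7}$$

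*For $\delta,\gamma\in(0,1]$, the following hold.*

1. *If $c>0$, then $r_1(\delta)\le\sqrt{2\delta/c}$.*
2. *If $q=2$ and $\nu>0$, then $r_1(\delta)\le2\sqrt{\delta/(\epsilon\nu)}$.*
3. *Let $k_\gamma=\#\{j:|s_j|>1-\gamma\}$ for $q=1$, and $k_\gamma=\#\{j:|s_j|<\gamma\}$ for $q=\infty$. In both cases, $\nu>0$ implies $r_{k_\gamma+1}(\delta)\le\delta/(\nu\gamma)$.*
4. *For $q=2$ and $c=0$, a positive multiplier exists if and only if no solution lies in the interior of the cone.*
5. *If $\kappa\ge2\max_i\|z_i\|_p$, then $\nu=\epsilon$ is a multiplier.*

The ordinary growth constant admits no bound like the one in part 2. Take one sample and one feature, with $c=0$, $\kappa=4\epsilon$ and $z_1=(1+t)\epsilon$ for $t\in(0,1)$. Then $\nu=\epsilon$ is a multiplier, and the solution is $w=\lambda=1/z_1$. The origin is $t$-optimal and stays far from the solution as $t\to0$.

**Theorem 4.5.** *For $q\in\{1,2,\infty\}$ and $\delta\in(0,1]$, the algorithm of Theorem 4.3(2) solves (1) to accuracy $\delta$ within all applicable bounds of Table 1, without knowing $\nu$, $s$ or $\gamma$. The number of features enters the operation count only for $q=\infty$, and then only through logarithms.*

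## 5 Lower Bounds

The next theorem shows that (2) cannot be improved beyond logarithmic factors, even if the algorithm is given bounds on all the widths.

**Theorem 5.1.** *Let $L,\delta>0$, let $\bar r_0,\bar r_1,\dots$ be real numbers that are at least $18\delta/L$, and put*

$$N=\Big\lfloor\frac1{324}\min_{m\ge0}\ (m+1)\frac{L^2\bar r_m^2}{\delta^2}\Big\rfloor .$$

*For all sufficiently large $d$, there is a random $L$-Lipschitz convex function on $\mathbb R^d$, with a minimizer of norm $6\delta\sqrt N/L\le\bar r_0$, such that the following hold.*

1. *For every $m$, the function is sharp modulo $m$ directions on $\mathbb R^d$ with $\sigma=\delta/\bar r_m$. In particular, $r_m(\delta)\le\bar r_m$.*
2. *Any randomized algorithm that makes fewer than $N$ queries for the value and the least-norm subgradient outputs a $\delta$-optimal point with probability at most $1/10$.*

The usual hard function, a maximum of coordinates [16], has nearly optimal sets that are wide in many directions. We use instead the quadratic variation of the coordinate sequence, which is the norm of James's space [20]. It is equally hard to minimize, and its widths decay like $m^{-1/2}$.

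If the subspace is revealed, the product in (2) becomes a sum.

**Proposition 5.2.** *In the setting of Theorem 4.1, suppose we are given $r>0$ and an $m$-dimensional affine subspace $A$ such that $S_\delta$ lies within distance $r$ of $A$. Then $O\big(L^2r^2/\delta^2+(m+1)\log(2+R/r)\big)$ oracle calls suffice.*

## 6 Conclusion and Future Work

The widths of the nearly optimal set determine the dimension-free complexity of Lipschitz convex minimization up to logarithmic factors, in the sense of Theorems 4.1 and 5.1. For the DRSVM, these widths can be bounded from a dual solution.

Several limitations remain. We have not optimized the logarithmic factors or tested the method numerically. The lower bound concerns general convex functions, and we do not claim that Table 1 is optimal for (1). The multiplier $\nu$ can be small or zero when label flips are cheap. Finally, ordinary Hölderian growth implies our condition only with $m$ equal to the dimension of the optimal set $\mathcal X$. A common extension of both theories would measure distance to $\mathcal X+V$ for a hidden subspace $V$, and we leave it open.

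## Appendix

Section A treats the search and the cut oracles, Section B the rates, and Section C the results of Section 5.

We use Grünbaum's inequality in its log-concave form [21]: a half-space whose boundary contains the mean of a log-concave density has probability at most $1-1/\mathrm e$.

### A: The search and the cut oracles

**Lemma A.1.** *The slice routine makes $O(\chi^2\log(2R/D_0))$ queries. If it returns a normal $Pa$, then $\langle Pa,z'-y\rangle<0$ for every $z'$ within distance $D_0/2$ of a target.*

**Proof.** Initially $\rho\ge D_0/2$. In step 4 we have $D>\rho/(2\chi)=4t\rho$. Put $B=1+t\langle g,e\rangle\in[\frac78,\frac98]$. The new value of $\varphi(y)$ is

$$\rho B+tD/2\ge\rho(B+2t^2).$$

The new $P^\perp a$ is $e+tP^\perp g$, whose squared norm is at most $B^2+t^2$. Hence $\rho^2$ is multiplied by at least

$$\frac{(B+2t^2)^2}{B^2+t^2}\ge1+\frac{(4B-1)t^2}{B^2+t^2}\ge1+t^2 .$$

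This bounds the number of queries.

By (3), the point $z'$ satisfies $\langle g,z'-x\rangle+D/2\le0$ for every cut. As $\varphi$ is a nonnegative combination of these functions, $\varphi(z')\le0$. Also $\|z'\|\le2R<\rho$ when a normal is returned. Therefore

$$0\ge\varphi(z')=\varphi(y)+\langle P^\perp a,z'\rangle+\langle Pa,z'-y\rangle>\langle Pa,z'-y\rangle. \qquad\blacksquare$$

The next lemma uses a determinant comparison of the kind found in the analysis of greedy reduced bases [22].

**Lemma A.2.** *For an $(m,\chi)$-thin oracle, the basis always has size $k=O(m\log(2mR/D_0))$.*

**Proof.** Let $x_j$ be the query that produced $b_j$, let $D_j$ be the depth of its cut, and put $v_j=x_j/(\chi D_j)$. By induction, $v_1,\dots,v_j$ and $b_1,\dots,b_j$ have the same span. Step 3, thinness and the bound $\|x_j\|^2\le4R^2j$ give, respectively,

$$\operatorname{dist}(v_j,\operatorname{span}\{v_i:i<j\})\ge2,\qquad \operatorname{dist}(v_j,V)\le1,\qquad\|v_j\|^2\le4kR^2/D_0^2.$$

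Let $M=I+\sum_jv_jv_j^T$, and let $G$ be the Gram matrix of the $v_j$. Then

$$\det M=\det(I+G)\ge\det G\ge4^k.$$

By Fischer's inequality, $\det M$ is at most the product of the determinants of its compressions to $V$ and $V^\perp$. The first is at most $(1+4k^2R^2/D_0^2)^m$. The second is at most $\exp(\sum_j\operatorname{dist}(v_j,V)^2)\le\mathrm e^k$. Thus

$$k\log(4/\mathrm e)\le m\log(1+4k^2R^2/D_0^2),$$

which implies the claim. ∎

**Proof of Proposition 2.1.** Suppose a target $z$ exists. Lemma A.1 rules out a zero normal. Fix $J$, let $b_1,\dots,b_k$ be the last basis used with this $J$, and consider the ball of radius $D_0/2$ in $\mathbb R^J$ about

$$(\langle b_1,z\rangle,\dots,\langle b_k,z\rangle,0,\dots,0).$$

This ball lies in the cube. The first $k$ coordinates of any of its points are those of some $z'$ within $D_0/2$ of $z$. Each cut involves only basis vectors present when it was made. By Lemma A.1, the whole ball survives every cut.

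The ball has volume at least $(D_0/\sqrt J)^J$. After $T$ cuts the remaining volume is at most $(1-1/\mathrm e)^T(4R)^J$, which is smaller once $T\ge3J\log(4R\sqrt J/D_0)$. So "no target" is never reported.

For a thin oracle, Lemma A.2 shows that the final $J$ is $O(m\log(2mR/D_0))$. Each $J$ uses $O(J\log(2JR/D_0))$ calls of the slice routine. Summing over $J$ and applying Lemma A.1 gives the bound. ∎

**Proof of Proposition 3.1.** We have $\eta>\delta/3$ and $F^*\ge\tau-\eta$. Let $z$ satisfy $F(z)\le\tau$, and put $V=\operatorname{span}A$.

*Subgradient cuts.* Convexity gives $\langle g_0,x^+-z\rangle\ge f(x^+)-\tau$, and the projection satisfies $\langle x-x^+,x^+-z\rangle\ge0$. Moreover, $\langle g,x-x^+\rangle\ge\|x-x^+\|/3$. These three inequalities give (3).

If the oracle does not accept, then $f(x^+)-\tau>\eta$. Hence $D\ge\delta/(9L)$ and $\max\{\delta,f(x^+)-F^*\}\le3(f(x^+)-\tau)$. By (4) with $\theta=1$,

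$$\operatorname{dist}(x,V)\le\|x-x^+\|+\frac{3r}\delta(f(x^+)-\tau)\le\Big(3+\frac{9Lr}\delta\Big)D .$$

*Proximal cuts.* Put $u=(x-x^+)/\alpha$. If (6) fails, then

$$\langle u,x-z\rangle\ge F(x^+)-\tau-\frac h2+\alpha\|u\|^2>\frac h2+\frac\alpha2\|u\|^2\ge\sqrt{h\alpha}\,\|u\|=D_h\|u\| .$$

This proves (3) if $u\ne0$. If $u=0$, it shows that no such $z$ exists, so the cut is vacuously valid. Clearly $D_h\ge r/3$, and acceptance implies $F(x^+)\le\tau+\eta$.

If (6) holds, then $F(x^+)-F^*\le2h$ and $\|x^+-x\|^2\le4\alpha h=4D_h^2$. Since $\delta<3h$, condition (4) gives $\operatorname{dist}(x^+,V)\le3D_h$. Hence

$$\operatorname{dist}(x,V)\le5D_h\le10D_{h/2}.$$

If instead a cut is returned because $D_h\ge\|x\|$, then $\operatorname{dist}(x,V)\le D_h$. ∎

**Proof of Proposition 3.2.** Let $H=\frac1n\sum_ih_i$ and $\beta=L^2/\zeta$. As in [19], replace each $h_i$ by its $\beta$-smooth Moreau envelope, and call the average $\widetilde H$. It is $L$-Lipschitz and satisfies $H-\zeta/2\le\widetilde H\le H$. A value or gradient of one envelope costs $O(1)$ operations.

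Let $z^*$ minimize $\Phi=\widetilde H+\psi+\|\cdot-x\|^2/(2\alpha)$. For any $z$, define

$$x^+=\operatorname{prox}_{\alpha\psi}(x-\alpha\nabla\widetilde H(z)),\qquad \zeta'=H(x^+)-\widetilde H(z)-\langle\nabla\widetilde H(z),x^+-z\rangle .$$

The linearization of $\widetilde H$ at $z$ lies below $H$, and $(x-x^+)/\alpha-\nabla\widetilde H(z)\in\partial\psi(x^+)$. So $x^+$ is an $(\alpha,\zeta')$-proximal point. The map $z\mapsto x^+$ fixes $z^*$ and is $\alpha\beta$-Lipschitz. By smoothness and strong convexity,

$$\zeta'\le\frac\zeta2+\frac\beta2\|x^+-z\|^2\le\frac\zeta2+\alpha\beta(1+\alpha\beta)^2\big(\Phi(z)-\Phi(z^*)\big). \tag{8}$$

The starting point $\operatorname{prox}_{\alpha\psi}(x)$ has $\Phi$-gap at most $\alpha L^2/2=\alpha\beta\zeta/2$.

Katyusha [23] applies to an average of $n$ convex $\beta$-smooth functions plus a $1/\alpha$-strongly convex proximable term. It reduces the expected gap by a factor $\Gamma\ge2$ with $O((n+\sqrt{n\alpha\beta})\log\Gamma)$ component gradients and proximal maps.

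Take $\Gamma=2(1+\alpha\beta)^4$. By (8) and Markov's inequality, $\zeta'\le\zeta$ with probability at least $1/2$. We compute $\zeta'$ with $O(n)$ operations and repeat on failure. ∎

### B: Convergence rate analysis

**Proof of Theorem 4.1.** We may assume $\delta<LR$. Start from the bracket $[f(0)-LR,\ f(0)]$. For a trial value $r$, use subgradient cuts with $D_0=\delta/(9L)$ and $\chi=3+9Lr/\delta$. Whenever this run stops, its output is $\delta$-optimal, whatever $r$ is.

If $r>r_m(\delta)$, then (4) holds with $\theta=1$ and $\dim A\le m+1$. Each of the $O(\log(2LR/\delta))$ searches then uses an $(m+2,\chi)$-thin oracle. By Proposition 2.1, the run costs

$$O\big((m+1)(1+L^2r^2/\delta^2)\log^4((m+2)LR/\delta)\big).$$

Interleave the runs with $r=2^j\delta/L$ for $j\ge0$, giving run $j$ a share of the calls proportional to $(j+1)^{-2}$. Stop when any run stops. For the minimizing $m$ in (2), the least $j$ with $r>r_m(\delta)$ satisfies $2^j\le\max\{1,2Lr_m(\delta)/\delta\}$. The interleaving therefore costs a further factor $O(\log^2(2+\mathcal N))$. ∎

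**Proof of Theorem 4.3.** (1) Start from $[F(x^0)-\Delta,\ F(x^0)]$, and use proximal cuts with $\chi=10$ and $D_0=\min\{r/3,R\}$. There are $O(\log(2+\Delta/\delta))$ searches, each with $\widetilde O(m+1)$ queries. Since $\theta\ge1/2$, a query $x$ needs $O(\log(2+\|x\|/r))$ proximal points. Finally, $\|x\|\le2R\sqrt{k+1}$, with $k$ bounded by Lemma A.2.

(2) Apply part 1 with $\theta=1$. Every proximal point then has $\alpha/\zeta=2r^2/\delta^2$. By Proposition 3.2, its expected cost is $\widetilde O(n+\sqrt nLr/\delta)$. Interleave the trial values of $r$ as above.

(3) Condition (4) holds with $\theta=1/2$ and $r=\sqrt{\delta/\mu}$, so every proximal point has $\alpha=1/\mu$. Inequality (8) holds with $\widetilde H=H=F$ and $\psi=0$. Start Nesterov's accelerated method for $\Phi$ at $x$. The initial gap is at most $\beta(\|x\|+R)^2/2$, and the condition number is at most $1+\beta/\mu$. Thus $\widetilde O(\sqrt{1+\beta/\mu})$ gradients give $\zeta'\le\zeta$. ∎

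**Proof of Proposition 4.4.** A solution $(w^*,\lambda^*)$ minimizes $f+\nu(\|w\|_q-\lambda)$ and satisfies $\nu(\|w^*\|_q-\lambda^*)=0$. So there is a subgradient $s$ of $\|\cdot\|_q$ at $w^*$ with $\nu(-s,1)\in\partial f(w^*,\lambda^*)$. Since $s^Tw^*=\|w^*\|_q$, the subgradient inequality is (7).

For parts 1–3, let $(w,\lambda)\in S_\delta$.

(1) Convexity of $f-\frac c2\|w\|^2$ and optimality give $\frac c2\|w-w^*\|^2\le\delta$. Use the line $\{w=w^*\}$.

(2) Since $f^*\le f(0,0)=1$, we have $\lambda\le2/\epsilon$. By feasibility and (7),

$$\|w-\lambda s\|^2\le2\lambda(\lambda-s^Tw)\le\frac{4\delta}{\epsilon\nu}.$$

Use the line spanned by $(s,1)$.

(3) Feasibility gives

$$\lambda-s^Tw\ge\begin{cases}\sum_j(1-|s_j|)\,|w_j|,&q=1,\\[2pt] \sum_j|s_j|\,|w_j-\lambda\operatorname{sign}s_j|,&q=\infty.\end{cases}$$

All but $k_\gamma$ of the terms have weight at least $\gamma$. Setting these terms to zero defines a subspace of dimension $k_\gamma+1$. By (7), the $\ell_1$ distance from $(w,\lambda)$ to this subspace is at most $\delta/(\nu\gamma)$, and so is the Euclidean distance.

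(4) If $\nu>0$, complementary slackness excludes interior solutions. Conversely, suppose there is no interior solution. We may assume that $0$ is a multiplier, since otherwise a positive one exists. Then $f\ge f^*$ everywhere, and $\lambda-\|w\|\le0$ on $U=\{f\le f^*\}$. As $f$ is polyhedral, Hoffman's error bound gives $f-f^*\ge\sigma\operatorname{dist}(\cdot,U)$ for some $\sigma>0$. The function $\lambda-\|w\|$ is $\sqrt2$-Lipschitz, so $\sigma/\sqrt2$ is a multiplier.

(5) On the cone, the second piece of $h_i$ never exceeds the first. Hence $f^*$ is the minimum over $w$ of

$$\epsilon\|w\|_q+\frac1n\sum_i(1-w^Tz_i)_++\frac c2\|w\|^2.$$

This expression is at most $f+\epsilon(\|w\|_q-\lambda)$ everywhere. ∎

**Proof of Theorem 4.5.** Every solution has $\lambda^*\le1/\epsilon$. Take $R=\sqrt2/\epsilon$ for $q\le2$, and $R=\sqrt d/\epsilon$ for $q=\infty$, where $d$ is the dimension of $(w,\lambda)$. Apply Theorem 4.3(2) with $x^0=0$ and $\Delta=1$, and insert the widths from Proposition 4.4. ∎

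### C: Hidden and known subspaces

**Proof of Theorem 5.1.** The assumptions give $N\ge1$. By rescaling, we may take $L=3$ and $\delta=1/2$. The definition of $N$ and the bound $\bar r_m\ge3$ then imply

$$\bar r_m\ge\tfrac32c_m,\qquad\text{where } c_m=1+\lfloor N/(m+1)\rfloor^{1/2}. \tag{9}$$

*Construction.* Let $u_1,\dots,u_N$ be a uniformly random orthonormal family in $\mathbb R^d$. Write $\xi_0=1$ and $\xi_l=\langle u_l,x\rangle$. For $1\le k\le N$, define

$$
\begin{aligned}
T_k(x)&=\max_{0\le i_0<\dots<i_s\le k}\Big(\sum_{j=1}^s(\xi_{i_j}-\xi_{i_{j-1}})^2\Big)^{1/2},\\
\Psi_k(x)&=\max\Big\{\langle v,x\rangle:\ \|v\|\le1,\ |\langle v,u_l\rangle|\le\tfrac1{5N}\text{ for all }l\le k\Big\},\\
F_k(x)&=\max\Big\{0,\ \max_{1\le l\le k}\big(T_l(x)-\tfrac l{4N}\big),\ \Psi_k(x)-1,\ 3\|x\|-3\sqrt N\Big\}.
\end{aligned}
$$

Each coordinate occurs in at most two differences, so $T_k$ is $2$-Lipschitz. Thus $F_k$ is convex and $3$-Lipschitz, and it depends only on $u_1,\dots,u_k$. The function $F_N$ vanishes at $x^*=\sum_lu_l$, which has norm $\sqrt N$.

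*Widths.* For $m\le N$, split $\{0,\dots,N\}$ into $m+1$ consecutive nonempty blocks, each of size at most $1+\lfloor N/(m+1)\rfloor$. Let $A_m$ be the set of $x\in\operatorname{span}\{u_l\}$ for which $\xi$ is constant on each block. It is an $m$-dimensional affine subspace containing $x^*$. For $m>N$, put $A_m=A_N$.

The squared oscillations of $\xi$ on the blocks sum to at most $T_N(x)^2$. Also $\operatorname{dist}(x,\operatorname{span}\{u_l\})\le\Psi_N(x)$. Replacing each $\xi_l$ by the first entry of its block gives

$$\operatorname{dist}(x,A_m)\le\Psi_N(x)+(c_m-1)T_N(x)\le c_m(F_N(x)+1). \tag{10}$$

The hard function is

$$F=\max\Big\{F_N,\ \max_{0\le m\le N}\frac{\operatorname{dist}(\cdot,A_m)}{3c_m}\Big\}.$$

It is convex and $3$-Lipschitz, with minimum $F(x^*)=0$. By (9) it satisfies part 1. By (10) it equals $F_N$ wherever $F_N>1/2$.

*Locality.* Put $\omega=1/(16N^{3/2})$ and define the open set

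$$O_k=\{\|x\|>4\sqrt N\}\ \cup\ \{\|x\|<5\sqrt N,\ |\xi_l|<\omega\text{ for all }l\ge k\}.$$

We claim that $F=F_k>1/2$ on $O_k$. It suffices to prove $F_N=F_k>1/2$ there.

On the first set, the term $3\|x\|-3\sqrt N$ exceeds $1+2\|x\|$, which bounds all the other terms.

On the second set, $T_k(x)\ge|1-\xi_k|>15/16$, so $T_k(x)-k/(4N)>1/2$. Let $\hat x$ be $x$ with its components along $u_k,\dots,u_N$ removed. Then $\|x-\hat x\|\le\omega\sqrt N$, and $T_l(\hat x)=T_k(\hat x)$ for $l>k$. Hence

$$T_l(x)\le T_k(x)+4\omega\sqrt N=T_k(x)+\frac1{4N}.$$

So the terms with $l>k$ do not change the maximum.

It remains to compare $\Psi_N$ with $\Psi_k$. Let $x'$ be the component of $x$ orthogonal to $u_1,\dots,u_k$.

- If $\|x'\|<1/2$, then $\Psi_N(x)\le\Psi_k(x)\le\|x'\|+\sqrt N\|x\|/(5N)<3/2$. Neither function affects the maximum.
- If $\|x'\|\ge1/2$, take a maximizer $v$ for $\Psi_k(x)$. Its component orthogonal to $u_1,\dots,u_k$ is parallel to $x'$. Thus $|\langle v,u_l\rangle|\le2\omega\le1/(5N)$ for $l>k$, and $\Psi_N(x)=\Psi_k(x)$.

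This proves the claim.

*Information.* We finish with the standard random-rotation argument [19]. Fix the algorithm's random seed and count its output as a final query. Consider the simulated run in which the $k$-th query $x_k$ is answered using $F_k$. Then $x_k$ depends only on $u_1,\dots,u_{k-1}$.

Given these vectors, each $u_l$ with $l\ge k$ is uniform on the unit sphere of their orthogonal complement. Hence the conditional mean of $\langle u_l,x_k\rangle^2$ is at most $\|x_k\|^2/(d-N)$. Queries of norm greater than $4\sqrt N$ always lie in $O_k$. By Markov's inequality and a union bound,

$$\Pr(x_k\notin O_k\text{ for some }k\le N)\le\frac{16N^3}{\omega^2(d-N)},$$

which is at most $1/10$ for large $d$.

Outside this event, $F$ and $F_k$ agree in a neighborhood of $x_k$ for every $k$. By induction, the real run coincides with the simulated one. All its points, including the output, have value greater than $1/2$. ∎

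**Proof of Proposition 5.2.** We use the center-of-gravity method with a Gaussian weight. Let $P_A$ be the projection onto $\operatorname{span}A$, and put

$$M=I+(R/r)^2P_A,\qquad D=\delta/(3L).$$

Then $\langle x^*,M^{-1}x^*\rangle\le2r^2$ and $\det M\le(1+R^2/r^2)^{m+1}$. Let $\pi$ be the centered Gaussian measure with covariance $D^2M/4$.

Start with $K_0=\mathbb R^d$. Let $x_t$ be the mean of $\pi$ conditioned on $K_{t-1}$, compute $g_t$ by (5), and set

$$K_t=K_{t-1}\cap\{x:\langle g_t,x-x_t\rangle\le0\}.$$

Output the best projected point $x_t^+$, stopping early if $g_t=0$.

Suppose none of the first $T$ projected points is $\delta$-optimal. The proof of (3) for subgradient cuts, with $\tau=F^*$, gives $\langle g_t,x_t-x^*\rangle\ge D$. Hence $K_T\supseteq x^*+C$, where

$$C=\{x:|\langle g_t,x\rangle|\le D\text{ for all }t\le T\}.$$

Since $C$ is symmetric, Jensen's inequality gives $\pi(x^*+C)\ge\exp(-4r^2/D^2)\,\pi(C)$. The density of $\pi$ is at least $(\det M)^{-1/2}$ times that of the centered Gaussian with covariance $D^2I/4$. Under the latter measure, each slab defining $C$ has probability at least $0.95$.

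Šidák's inequality [24] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Together with Grünbaum's inequality, it yields

$$\exp(-4r^2/D^2)\,(\det M)^{-1/2}\,0.95^T\le\pi(K_T)\le(1-1/\mathrm e)^T .$$

Therefore

$$T\log\frac32\le\frac{36L^2r^2}{\delta^2}+\frac{m+1}2\log\Big(1+\frac{R^2}{r^2}\Big). \qquad\blacksquare$$
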